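# The Exact Price of Conservative Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative agent must keep its cumulative reward above a $(1-\epsilon)$ fraction of a baseline's at all times. We determine how much regret this adds to an arbitrary learning algorithm. A round in which the algorithm earns $y$ against a benchmark $v$ adds
$$h_\epsilon(v,y)=\frac1\epsilon\Big(\sqrt{(1-\epsilon)v}-\sqrt y\Big)_+^2 .$$
One wrapper attains this price, up to an arbitrarily small relative change in $\epsilon$ and an additive overhead that is nearly logarithmic in the horizon. It works for every learner and every environment, including adversarial ones with unknown baseline rewards, and its safety rests on no modelling assumption. A cascading bandit shows that the price is optimal, including its constant. For learners that only promise a cumulative regret bound, a second wrapper pays a price independent of the horizon, with a corresponding lower bound for every regret curve. A converse reduction shows that this price is nearly optimal for every stationary problem with an uninformative baseline.

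## 1 Introduction

A learning system usually replaces a strategy that is already in use. Its owner may accept a small loss while it learns, but not a large one. Wu et al. [2] formalized this as the conservative constraint: at every time, the agent must have earned at least $1-\epsilon$ times what the baseline would have earned.

The constraint has since been added to linear, combinatorial, cascading, nonlinear and dueling bandits, each time with a separate analysis. For contextual combinatorial cascading bandits, Wang et al. [1] bound the extra regret by a term as large as $\epsilon^{-4}$. They leave lower bounds and non-stationary environments open. All of these works face the same question: given a way to learn, how much more does it cost to learn safely?

A short calculation suggests an answer. Let the baseline earn $b$, the learner $y<(1-\epsilon)b$, and the best action $v>b$. Each round given to the learner must be paid for by $((1-\epsilon)b-y)/(\epsilon b)$ baseline rounds, and each of those has regret $v-b$. The maximum of the product over $b$ is $h_\epsilon(v,y)$. This calculation assumes that the three rewards are known and never change. We show that the price stays the same when they are hidden and an adversary changes them in every round.

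Section 3 gives the model and Section 4 the two algorithms. Section 5 contains four results.

1. **An exact price.** Algorithm 1 makes any learner conservative at price essentially $\sum h_\epsilon$, summed over the learner's own rounds (Theorem 1). The function $h_\epsilon$ cannot be lowered (Theorem 3).
2. **A reduction for every regret bound.** Suppose the learner loses at most a fraction $\Delta$ of the benchmark's reward plus $B(\Delta)$. Then Algorithm 2 pays about $\epsilon^{-1}\int_\epsilon^1B(\Delta)\,d\Delta$ at every horizon (Theorem 2). This integral is necessary for every $B$ (Theorem 4).
3. **A converse.** In any stationary problem, conservative agents can be turned back into an unconstrained learner, with nearly the same relation between the two guarantees (Theorem 5).
4. **Specific models.** Bounds for particular models follow in a few lines. In the model of [1], the order $\epsilon^{-4}$ drops to $\epsilon^{-1}$ (Corollary 1).

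**Table 1.** Extra regret for the worst baseline gap, omitting logarithms and overhead terms. Here $u_0$ is a lower bound on the baseline reward, $L$ the number of arms, $K$ the list length, $d$ the dimension, and $p^*$ the least probability of observing a whole list.

| Work | Learner | Changing rounds | Extra regret | Matching lower bound |
|---|---|---|---|---|
| [2] | adversarial $L$-armed | yes | $L/(\epsilon u_0)^2$ | no |
| [3] | linear UCB | yes | $d^2/(\epsilon u_0)^2$ | no |
| [1] | cascading UCB | yes | $K^2d^4/(p^*\epsilon u_0)^4$ | no |
| [6] | regression oracle | yes | $L\,\mathrm{Reg}_{\rm Sq}/(\epsilon u_0)^2$ | no |
| [7] | regret $c\sqrt T$ | no | $c^2/(\epsilon u_0)$ | up to logarithms |
| Theorem 1 | any | yes | $\sum h_\epsilon$ | with the constant |
| Theorem 2 | any regret curve | yes | $\epsilon^{-1}\int B$ | up to constants |

## 2 Related Work

**Conservative Bandits.** Wu et al. [2] prove nearly matching bounds for stochastic arms. For adversarial arms, their black-box rule needs a known constant baseline and pays a price quadratic in $1/\epsilon$. Later papers treat linear contexts [3, 4], combinatorial actions [5], regression oracles [6], sample-path constraints [8], uncertain baselines [9] and preference feedback [10]. The closest work is that of Yang et al. [7], who relate conservative and unconstrained learning for stationary problems with square-root regret. Our function $B$ generalizes their budget. Theorem 5 builds on their idea of deleting the baseline rounds from a conservative agent.

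**Cascading Bandits.** Kveton et al. [11] study cascades that stop at the first failure, and our hard instances are of this kind. Li et al. [12] add contexts, position discounts and general rewards. Vial et al. [13] find the unconstrained minimax regret of the basic click model up to logarithms.

**Regret to a Default Strategy.** Even-Dar et al. [14] and Sani et al. [15] protect a default strategy under full information. Lattimore [16] determines the corresponding trade-off for stochastic arms at a fixed horizon. Algorithm 2 borrows the phased increase of aggression from [14], which has also been used for bandits whose baseline plays every arm [17, 18]. Random mixing with a baseline appears in [19].

**Combining Algorithms.** The logarithmic potential behind Algorithm 1 is related to the log-barrier in Corral [20]. Its update is an additive-increase, multiplicative-decrease rule, as in congestion control [21]. Assumption 2 below is a form of low approximate regret [22].

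## 3 Problem Formulation

At the start of round $t$, the environment may inspect the whole past. It then fixes three things:

- a context, which includes the feasible actions and a baseline action $A_t^0$;
- a function $f_t$ from actions to $[0,1]$;
- a benchmark $v_t\in[0,1]$.

Let $\mathcal F_t$ contain the past and these choices. The agent sees the context and plays $A_t$. Its feedback may be arbitrary, but it includes a reward $Y_t\in[0,1]$ with $\mathbb E[Y_t\mid\mathcal F_t,A_t]=f_t(A_t)$.

Write $b_t=f_t(A_t^0)$ and $y_t=f_t(A_t)$. For $\epsilon\in(0,1)$, the conservative constraint requires a nonnegative *surplus*:
$$S_t=\sum_{s\le t}\big(y_s-(1-\epsilon)b_s\big)\ge0\qquad\text{for all }t\le T.\tag{1}$$
The regret is $R(T)=\sum_{t\le T}(v_t-y_t)$.

The benchmark can be the best reward in each round, an $\alpha$ fraction of it, or the reward of a fixed policy. An action can be an arm, a ranked list, or a policy for one episode. If an adversary chooses the rewards directly, then $Y_t=y_t$ and (1) constrains realized rewards.

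**Assumption 1.** There is $u_0>0$ such that $b_t\ge u_0$ for all $t$.

Theorems 1 and 2 use this assumption only to bound the length of a warm-up. Neither algorithm takes $u_0$ or $b_t$ as input.

A *learner* is any algorithm for the unconstrained problem. A *wrapper* either hands round $t$ to the learner ($Z_t=1$) or plays the baseline ($Z_t=0$). The learner sees only its own rounds. We write $\bar y_t=\mathbb E[y_t\mid\mathcal F_t,Z_t=1]$ for the mean reward of its proposal.

Only Algorithm 2 needs the next assumption.

**Assumption 2.** There are $\delta'\ge0$, a known non-increasing function $B:(0,1]\to[0,\infty)$, and learners $\mathcal L_\Delta$ with the following property. Start a fresh copy of $\mathcal L_\Delta$ at a stopping time, and hand it each later round independently with a fixed probability. Then, with conditional probability at least $1-\delta'$, every initial segment $I$ of its rounds satisfies
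$$\sum_{t\in I}y_t\ge(1-\Delta)\max\Big\{\sum_{t\in I}v_t,\ \sum_{t\in I}b_t\Big\}-B(\Delta).\tag{2}$$

We call $B(\Delta)$ the *deposit* at accuracy $\Delta$. A single learner with an anytime high-probability regret bound can serve as every $\mathcal L_\Delta$ (Corollary 2). The comparison with $b_t$ is automatic when $v_t\ge b_t$, or when the baseline belongs to the learner's comparator class.

## 4 Algorithms

Both algorithms have a confidence parameter $\Lambda\ge1$. We use the following standard inequality, also for sums that start at a stopping time.

**Lemma 1.** Let $X_s\in[0,1]$ be adapted with conditional means $\mu_s$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-\Lambda}$, for all $t$,
$$\Big|\sum_{s\le t}(X_s-\mu_s)\Big|\le\lambda\sum_{s\le t}\mu_s+\frac\Lambda\lambda .$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\pm\lambda X_s}$ is at most $e^{\pm\lambda\mu_s+\lambda^2\mu_s}$. Apply Ville's maximal inequality to the two resulting supermartingales. ∎

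For $s\ge4\Lambda$, the routine **WarmUp**$(s)$ plays the baseline until the observed rewards sum to at least $2s/\epsilon$. Constraint (1) holds while it runs.

**Lemma 2.** The expected length of WarmUp$(s)$ is at most $(2s/\epsilon+1)/u_0$. With probability at least $1-2e^{-\Lambda}$, the surplus is at least $s$ if it ends, and its length is at most $6s/(\epsilon u_0)$.

*Proof.* The first claim follows from optional stopping. Let $U=\sum b_t$. Lemma 1 with $\lambda=1/2$ gives $|\sum Y_t-U|\le U/2+2\Lambda$. At the end, $3U/2\ge2s/\epsilon-2\Lambda\ge3s/(2\epsilon)$, so $\epsilon U\ge s$. At all times, $U\le2(2s/\epsilon+1+2\Lambda)\le6s/\epsilon$. ∎

### 4.1 Unknown Learning Guarantee

The usual conservative rule explores whenever a budget test allows it. An adversary can predict the waiting rounds and make the baseline poor in exactly those rounds. Algorithm 1 randomizes instead, with a probability that increases with an estimate $W$ of the surplus available to spend.

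> **Algorithm 1.** Input: $\epsilon,\delta,\eta\in(0,1)$, a horizon $T\ge2$, and any learner.
>
> 1. Set $\Lambda=\ln\frac{\log_2(8T)}\delta$, $\ a=\frac{\eta\epsilon}4$, $\ \kappa=\frac{\eta^2\epsilon}{96\Lambda}$, $\ c=\frac{96\Lambda}\eta$ and $W=0$.
> 2. Run WarmUp$(c/4)$.
> 3. In each later round, set $p=\dfrac{\epsilon-a+\kappa W}{1+\kappa W}$ and draw $Z_t\sim\mathrm{Bernoulli}(p)$.
>    - If $Z_t=1$, let the learner act and set $W\leftarrow W+(1-a/p)Y_t$.
>    - If $Z_t=0$, play the baseline and set $W\leftarrow(1-\kappa Y_t)W$.
>    - If now $W\ge c$, set $W\leftarrow W/2$ and $c\leftarrow2c$.

The halving sets aside surplus to cover estimation error. The learner is never restarted. At the start of every round we have $0\le W<c$ and
$$p\ge\epsilon-a\ge3a,\qquad(1-p)\kappa W=p-\epsilon+a,\qquad p(1+\kappa W)\le\epsilon+\kappa W.\tag{3}$$

### 4.2 Known Learning Guarantee

The function $h_\epsilon$ is roughly quadratic in $v-y$. A learner that concentrates its regret in a few rounds can therefore have a large $\sum h_\epsilon$ despite a good cumulative bound. Algorithm 2 saves for such bursts in advance. Once it holds the deposit $B(\Delta)$, it can give the learner a fraction of order $\epsilon/\Delta$ of the rounds.

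> **Algorithm 2.** Input: $\epsilon,\delta\in(0,1)$, and $B$ and $\mathcal L_\Delta$ as in Assumption 2.
>
> 1. Set $J=\lfloor\log_2(1/\epsilon)\rfloor+1$ and $\Lambda=\ln(10J/\delta)$. Define
> $$\Delta_j=2^{-j-3},\qquad p_j=2^{j-1}\epsilon,\qquad D_j=B(\Delta_j)+6\Lambda/\Delta_j .$$
> 2. Run WarmUp$(24\Lambda)$.
> 3. In stage $j=0,\dots,J-1$, start a fresh copy of $\mathcal L_{\Delta_j}$. Hand it each round with probability $p_j$, and otherwise play the baseline. End the stage as soon as the score
> $$M=(1-\Delta_j)\sum Z_tY_t-\frac{p_j-\epsilon/2}{1-p_j}\sum(1-Z_t)Y_t,$$
> summed over this stage, reaches $2D_{j+1}$.
> 4. Hand all remaining rounds to a fresh copy of $\mathcal L_{\Delta_J}$.

For $j<J$ we have $\epsilon/2\le p_j\le1/2$ and $p_j\Delta_j=\epsilon/16$. Also $\epsilon/16\le\Delta_J<\epsilon/8$.

## 5 Regret Analysis

### 5.1 Regret with an unknown learning guarantee

**Theorem 1.** For every learner and every environment, Algorithm 1 satisfies (1) with probability at least $1-\delta$. Under Assumption 1,
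$$\mathbb E R(T)\le\mathbb E\sum_{t\le T:\,Z_t=1}\Big[(v_t-\bar y_t)+h_{(1-\eta)\epsilon}(v_t,\bar y_t)\Big]+\frac{192\Lambda\ln T}{\eta^2\epsilon}+\frac{49\Lambda}{\eta\epsilon u_0}.$$

*Proof.* Safety is Lemma 3 below. By Lemma 2, the warm-up costs at most the last term.

A later round has conditional expected regret $p(v_t-\bar y_t)+(1-p)(v_t-b_t)$. Define
$$\Phi(W)=\frac{\ln(W+4/\eta)}{\kappa(1+\kappa)},$$
and let $\Phi_t'$ be its change in round $t$ before any halving. By Lemma 4, the conditional expected regret is at most
$$p\big[(v_t-\bar y_t)+h_{(1-\eta)\epsilon}(v_t,\bar y_t)\big]+\mathbb E[\Phi'_t\mid\mathcal F_t].$$
The bracket is $\mathcal F_t$-measurable, so we may replace $p$ by $Z_t$ in expectation.

Since $W\le T$, there are at most $\log_2T$ halvings. Each lowers $\Phi$ by at most $(\ln2)/\kappa$. Hence
$$\sum_t\Phi'_t\le\frac{\ln(1+T/4)+\ln T}\kappa\le\frac{2\ln T}\kappa ,$$
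which is the middle term. ∎

**Remark 1.** The sum of $v_t-\bar y_t$ is the learner's own regret, with coefficient one. The price $h$ vanishes in every round where the learner earns at least $(1-(1-\eta)\epsilon)v_t$. In general,
$$h_\epsilon(v,y)\le\frac{(v-y)_+^2}{\epsilon v}.\tag{4}$$
So regret is the sum of the learner's gaps, while the price of safety is governed by the sum of their squares.

**Lemma 3.** Algorithm 1 satisfies (1) with probability at least $1-\delta$.

*Proof.* Call $S_t-W$ the *reserve*. Since $W\ge0$, it suffices to keep the reserve nonnegative. Call a maximal run of rounds with the same $c$ an *epoch*.

Fix a round, condition on $\mathcal F_t$, and drop the index $t$. Before any halving, the reserve falls by $X-\epsilon b$, where
$$X=Z\big[(1-a/p)Y+b-y\big]-(1-Z)\kappa WY\le2 .$$
By (3),
$$\mathbb E X-\epsilon b=-a\bar y+pb-(p-\epsilon+a)b-\epsilon b=-a(\bar y+b).$$
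The square of the bracket in $X$ is at most $(Y+b)^2+y^2\le2Y+2b+y$. Using (3) again,
$$\mathbb E X^2\le p(3\bar y+2b)+p\kappa Wb\le3(\epsilon+\kappa c)(\bar y+b).$$

Take $\lambda=4\Lambda/c\le1/24$. Then
$$3\lambda(\epsilon+\kappa c)=\frac{12\Lambda\epsilon}c+12\Lambda\kappa\le\frac{\eta\epsilon}8+\frac{\eta^2\epsilon}8\le a .$$
It follows that
$$\mathbb E e^{\lambda(X-\epsilon b)}\le\exp\big(\lambda(\mathbb EX-\epsilon b)+\lambda^2\mathbb EX^2\big)\le1 .$$
By Ville's inequality, the probability that the reserve falls $\Lambda/\lambda=c/4$ below its value at the start of a given epoch, during that epoch, is at most $e^{-\Lambda}$.

Suppose this happens in no epoch and the event of Lemma 2 holds. The first epoch starts with reserve at least $c/4$. Each halving adds at least half of the old $c$ to the reserve, which is a quarter of the new $c$. By induction, the reserve is never negative.

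There are at most $\log_2T+1$ epochs, so the total failure probability is at most $(\log_2T+3)e^{-\Lambda}=\delta$. ∎

**Lemma 4.** In every round after the warm-up,
$$(1-p)(v_t-b_t)\le\mathbb E[\Phi'_t\mid\mathcal F_t]+p\,h_{(1-\eta)\epsilon}(v_t,\bar y_t).$$

*Proof.* Put $w=W+4/\eta=W+\epsilon/a$. By (3), $p/w\le\max\{a,\kappa\}=a$.

We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. If $Z=1$, then $\ln w$ changes by at least $(1-a/p)Y/w-Y/w^2$. If $Z=0$, it changes by at least $\ln(1-\kappa Y)\ge-\kappa(1+\kappa)Y$. Therefore
$$\mathbb E\Phi'\ge\frac{(p-2a)\bar y}{\kappa(1+\kappa)w}-(1-p)b .$$
By (3), together with $\kappa\le a/24$ and $4\kappa/\eta\le a/6$,
$$(1-p)\kappa(1+\kappa)w\le(1+\kappa)\Big(p-\epsilon+a+\frac{4\kappa}\eta\Big)\le p-\epsilon+2a .$$
When we combine the two displays, the unknown baseline reward cancels:
$$(1-p)(v-b)-\mathbb E\Phi'\le(1-p)\Big(v-\frac{p-2a}{p-\epsilon+2a}\,\bar y\Big).$$

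Set $p'=\frac{p-2a}{1-2a}$ and $\epsilon'=\frac{\epsilon-4a}{1-2a}$, so that $0<\epsilon'<p'<1$. The right side equals
$$(1-2a)(1-p')\Big(v-\frac{p'\bar y}{p'-\epsilon'}\Big).$$
By Lemma 5, this is at most $(p-2a)h_{\epsilon'}(v,\bar y)$. Finally, $\epsilon'\ge(1-\eta)\epsilon$, and $h_\epsilon$ is non-increasing in $\epsilon$. ∎

**Lemma 5.** If $0<\epsilon<p<1$ and $v,y\ge0$, then
$$(1-p)\Big(v-\frac{py}{p-\epsilon}\Big)\le p\,h_\epsilon(v,y).$$

*Proof.* Let $s=\frac{p-\epsilon}{p(1-\epsilon)}\in(0,1)$ and $v'=(1-\epsilon)v$. Then $1-s=\frac{\epsilon(1-p)}{p(1-\epsilon)}$, so the left side equals $\frac p\epsilon(1-s)(v'-y/s)$. This is nonpositive if $y\ge v'$. Otherwise, the AM–GM inequality gives
$$(1-s)(v'-y/s)=v'+y-sv'-y/s\le\big(\sqrt{v'}-\sqrt y\big)^2.\qquad∎$$

### 5.2 Regret with a known learning guarantee

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-\delta-(J+1)\delta'$, Algorithm 2 satisfies (1) for all $T$, and
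$$R(T)\le R_{\mathcal L}(T)+\frac{576}\epsilon\int_{\epsilon/32}^1B(\Delta)\,d\Delta+\frac{1728\Lambda J}\epsilon+\frac{144\Lambda}{\epsilon u_0}.$$
Here $R_{\mathcal L}(T)$ is the regret of the final copy of the learner up to time $T$, or zero if that copy has not started.

*Proof.* We work on the events of Lemma 2, of Lemma 6 below in every stage, and of (2) for the final copy. Their total failure probability is at most $(8J+2)e^{-\Lambda}+(J+1)\delta'\le\delta+(J+1)\delta'$.

*Safety.* By Lemma 6, the surplus gained within stage $j$ never falls below $-D_j$. When the stage ends, this gain is at least $2D_{j+1}-3\Lambda/\Delta_j\ge D_{j+1}$.

In stage $0$ we have $p_0=\epsilon/2$, so $M\ge0$ and the gain never falls below $-24\Lambda$. Thus the warm-up covers stage $0$, and each stage covers the next. The final copy loses at most $B(\Delta_J)\le D_J$ of surplus, by (2) and $\Delta_J\le\epsilon$.

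*Regret.* Let $\tau\le T$ be the last round not given to the final copy. Since $S_\tau\ge0$,
$$R(\tau)\le\sum_{t\le\tau}\big(v_t-(1-\epsilon)b_t\big).$$
The warm-up contributes at most $144\Lambda/(\epsilon u_0)$. Throughout stage $j$ we have $M\le2D_{j+1}+1$. By Lemma 6, that stage contributes at most
$$\frac3{p_j}(2D_{j+1}+D_j)\le\frac{9D_{j+1}}{p_j}=\frac{288}\epsilon\big(\Delta_{j+1}B(\Delta_{j+1})+6\Lambda\big).$$
Sum over $j$, using $\Delta B(\Delta)\le2\int_{\Delta/2}^\Delta B$ and $\Delta_J/2\ge\epsilon/32$. ∎

**Remark 2.** Theorems 1 and 2 measure essentially the same quantity. A learner whose relative gaps $1-y_t/v_t$ are non-increasing needs the deposit $B(\Delta)=\sum_t((1-\Delta)v_t-y_t)_+$ against the benchmark. Then
$$\frac1\epsilon\int_\epsilon^1B=\sum_t\frac{((1-\epsilon)v_t-y_t)_+^2}{2\epsilon v_t},$$
which is within a constant factor of $\sum_th_\epsilon(v_t,y_t)$ when $\epsilon\le1/2$.

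**Lemma 6.** Fix a stage $j$ and write $p=p_j$, $\Delta=\Delta_j$ and $N=\Lambda/\Delta$. Let $U=\sum b_t$, $V=\sum v_t$, and let $S$ be the surplus gained, all counted from the start of the stage. With probability at least $1-8e^{-\Lambda}-\delta'$, throughout the stage,
$$S\ge M-3N,\qquad M+B(\Delta)+3N\ge\frac p3\big(V-(1-\epsilon)U\big)_+ .$$

*Proof.* Put $G=\sum Z_ty_t$ and $\hat U=\sum(1-Z_t)Y_t/(1-p)$. Four applications of Lemma 1 with $\lambda=\Delta$ give
$$\Big|\sum Z_tY_t-G\Big|\le\Delta G+N,\qquad|\hat U-U|\le\Delta U+2N,$$
$$\Big|\sum Z_tb_t-pU\Big|\le p\Delta U+N,\qquad\Big|\sum Z_tv_t-pV\Big|\le p\Delta V+N .$$
Since $0\le p-\epsilon/2\le1/2$, we also have $(p-\epsilon/2)|\hat U-U|\le p\Delta U+N$. Hence
$$M\le G-(p-\epsilon/2)U+p\Delta U+2N,$$
$$S=G-\sum Z_tb_t+\epsilon U\ge G-(p-\epsilon)U-p\Delta U-N .$$
As $p\Delta=\epsilon/16$, these prove the first claim.

Let $X=\max\{U,V\}$. By (2), $G\ge(1-\Delta)^2pX-N-B(\Delta)$. Therefore
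$$(1-\Delta)\sum Z_tY_t\ge(1-4\Delta)pX-2N-B(\Delta),$$
and so
$$M+B(\Delta)+3N\ge(1-4\Delta)p(X-U)+\Big(\frac\epsilon2-5p\Delta\Big)U\ge\frac p2(X-U)+\frac{3\epsilon}{16}U .$$
Since $p\le1/2$, the last expression is at least $\frac p3(X-U+\epsilon U)$. This proves the second claim. ∎

### 5.3 Lower bounds

The results here apply to all agents, not only to wrappers, and they hold even when the baseline reward is known. The proofs are in the appendices.

A *lock* of length $K$ with rewards $(y,v)$ is the following cascading bandit. There are $K$ pairs of items, and each pair has one good and one bad item. A list takes one item from each pair, in order, and the feedback is the position of its first bad item. The reward is $v$ if all items are good and $y$ otherwise. The benchmark is $v$. The baseline is a separate action that reveals nothing.

**Theorem 3.** Let $0<y<(1-\epsilon)v$ and $v\le1$. Put $b=\sqrt{vy/(1-\epsilon)}$ and $H=v-y+h_\epsilon(v,y)$. Consider the locks of length $K$ with rewards $(y,v)$ and baseline reward $b$, and let $T\ge KH/(v-b)$.

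(a) On every lock, one learner earns $y$ in at most $K/2$ rounds in expectation, and $v$ in all others.

(b) Any agent that satisfies (1) with probability at least $1-\delta$ on every lock has $\mathbb ER(T)\ge(1-2\delta)HK/2$ on some lock.

**Remark 3.** Let $K\to\infty$ with $T$ polynomial in $K$, $\delta=1/K$ and $\eta=K^{-1/4}$. Theorem 1, applied to the learner in (a), gives regret $(1+o(1))HK/2$. So Algorithm 1 is asymptotically minimax on locks, and $h_\epsilon$ cannot be lowered at any of these points $(v,y)$.

**Theorem 4.** Let $B:(0,1]\to[0,\infty)$ be non-increasing, and let $\epsilon,\underline\Delta\in(0,1/2]$. There are a horizon $T$ and a finite family of oblivious contextual cascading problems with $b_t=1/2$ such that the following hold.

(a) One learner satisfies Assumption 2 with this $B$ and $\delta'=0$, and has total regret at most $B(\underline\Delta)$.

(b) Any agent that satisfies (1) with probability at least $1-\delta$ on every problem has, on one of them and with probability at least $0.98-\delta$,
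$$R(T)\ge\frac1{768\,\epsilon}\Big(\int_{2\underline\Delta}^1B(\Delta)\,d\Delta-16\Big).$$

**Remark 4.** Suppose that $B(\Delta)\ge\Lambda/\Delta$ and $B(\Delta/2)=O(B(\Delta))$. For small $\epsilon$, and $\underline\Delta$ a large constant multiple of $\epsilon$, Theorems 2 and 4 determine the price up to a constant factor.

Theorem 4 constructs a hard problem for each regret curve. The next theorem applies to any given stationary problem.

**Theorem 5.** Let $\mathcal M$ be any set of stationary environments without contexts, each with optimal mean reward $v\in[1/2,1]$ as its benchmark. Add a baseline that pays a known constant $b$ and reveals nothing. Let $\delta\le1/2$. Suppose that for each $b\in[1/4,1]$, some agent satisfies both (1) and $R(T)\le P$ with probability at least $1-\delta$, on every environment with $v\ge b$.

Let $\Lambda=\ln(2/\delta)$, $4\epsilon\le\Delta\le1/12$ and $T\ge2P/\Delta+8\Lambda/\Delta^2+2$. Then some learner for $\mathcal M$, with no access to a baseline, satisfies with probability at least $1-8\delta\ln(1/\epsilon)$
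$$\sum_{t\le n}y_t\ge(1-12\Delta)nv-\frac{49\epsilon P+100\Lambda}\Delta\qquad\text{for all }n\le T/2 .$$

**Remark 5.** Let $B$ be the least deposit function that $\mathcal M$ admits. Up to the terms in $\Lambda$, Theorem 5 shows that at long horizons conservative regret is at least of order $\epsilon^{-1}\max_{\Delta\ge48\epsilon}\Delta B(\Delta)$. The price in Theorem 2 is at most of order $\epsilon^{-1}\ln(32/\epsilon)\max_{\Delta\ge\epsilon/32}\Delta B(\Delta)$. These agree up to constant factors in the accuracy and horizon, and logarithmic factors in the bound and failure probability.

### 5.4 Improved bounds for specific models

Consider the model of [1], with observed rewards in $[0,1]$. Item weights $w_{t,e}$ are linear in features $x_{t,e}\in\mathbb R^d$, with $\sigma$-sub-Gaussian noise, and the features and parameter have norm at most one. Lists have length at most $K$. The mean reward is monotone in the weights and $\ell$-Lipschitz in their $1$-norm weighted by position discounts $\gamma_k$. The benchmark is $\alpha$ times the optimum, where $\alpha$ is the oracle's approximation ratio, and $v_t\ge b_t$.

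For a ridge parameter $\lambda_0\ge C_\gamma=\sum_k\gamma_k^2$, put
$$\iota=\ln\Big(1+\frac{C_\gamma T}{\lambda_0d}\Big),\qquad\beta=\sigma\sqrt{d\iota+2\ln T}+\sqrt{\lambda_0},\qquad Q=1+\frac{8\ell^2\beta^2Kd\iota}{p^*}.$$

**Corollary 1.** Algorithm 1 with $\eta=1/2$, wrapped around $C^3$-UCB [12], satisfies (1) with probability at least $1-\delta$, and
$$\mathbb ER(T)\le\sqrt{QT}+\frac{2Q}{\epsilon u_0}+\frac{768\Lambda\ln T}\epsilon+\frac{98\Lambda}{\epsilon u_0}.$$
The safety guarantee holds even if the linear model is false.

*Proof.* Let $\|\cdot\|_t$ be the norm given by the learner's inverse Gram matrix before round $t$. We use two facts from [12], restated as Lemmas 1, 2, 6 and 7 of [1].

- With probability at least $1-1/T$, every upper confidence bound lies in $[w_{t,e},\,w_{t,e}+2\beta\|x_{t,e}\|_t]$.
- The sum of $\|\gamma_kx_{t,e_k}\|_t^2$ over all observed positions $k$ of all the learner's rounds is at most $2d\iota$. Here $e_k$ is the item in position $k$.

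On the event in the first fact, optimism and the Cauchy–Schwarz inequality give
$$(v_t-y_t)_+^2\le4\ell^2\beta^2K\sum_{k\le|A_t|}\|\gamma_kx_{t,e_k}\|_t^2 .$$
The whole list is observed with conditional probability at least $p^*$. Hence $\mathbb E\sum_{t:Z_t=1}(v_t-y_t)_+^2\le Q$. Now apply Theorem 1, using Cauchy–Schwarz for the learner's regret and (4) for the price. ∎

**Corollary 2.** Let $\theta\in(0,1)$ and let $u_0$ be known. Suppose that, when run as in Assumption 2, a learner has regret at most $Cn^\theta$ after $n$ rounds, for all $n$ and against both $v_t$ and $b_t$, with probability at least $1-\delta'$. Put $C'=(C/u_0^\theta)^{1/(1-\theta)}$. Then Theorem 2 holds with $R_{\mathcal L}(T)\le CT^\theta$, and its integral term is of order
$$\frac{C'}\epsilon\quad(\theta<\tfrac12),\qquad\frac{C^2\ln(32/\epsilon)}{\epsilon u_0}\quad(\theta=\tfrac12),\qquad C'\epsilon^{-\theta/(1-\theta)}\quad(\theta>\tfrac12),$$
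with constants that depend only on $\theta$.

*Proof.* Comparing $n$ with $(C/(\Delta u_0))^{1/(1-\theta)}$ gives $Cn^\theta\le\Delta u_0n+C'\Delta^{-\theta/(1-\theta)}$. So (2) holds with $B(\Delta)=C'\Delta^{-\theta/(1-\theta)}$. Integrate. ∎

Thus every learner with regret $\tilde O(C\sqrt n)$ can be made conservative at price $\tilde O(C^2/(\epsilon u_0))$, with constant extra work per round. To compete with the best of $m$ policies in hindsight, divide $\delta$ and $\delta'$ by $m$. For example, Exp3-IX [23] gives price $\tilde O(L/(\epsilon u_0))$ for adversarial arms. This matches the lower bound of [2] up to logarithms and does not require a known or constant baseline.

## 6 Discussion and Conclusion

The worst-case price of conservative exploration is determined by the learner's gaps, whatever the action set, the feedback or the model. It is a sum of one-sided squared Hellinger distances, divided by $\epsilon$. Hidden baseline rewards and adversarial change affect only the overhead.

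Several questions remain. We have not shown that the overhead terms are optimal, including the factor $\ln T$ in Theorem 1. Algorithm 2 avoids that factor, but it needs $B$ and its safety relies on Assumption 2. For an individual stationary problem, Theorems 2 and 5 leave a logarithmic gap. Finally, the baseline is evaluated on the rounds that actually occur, so we do not compare with the different future it might have caused in a system with memory.

## A Proof of Theorem 3

Call a play of a list a *success* if all its items are good, and a *failure* otherwise. The *memorizing learner* starts from some list and, after each failure, replaces the item found to be bad. It fails at most once for each bad item of its initial list.

**Lemma 7.** Run any agent on a uniformly random lock of length $K$. The run can be coupled with $F\sim\mathrm{Bin}(K,1/2)$ so that at least $F$ failures precede any success.

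*Proof.* Position $k$ is *tested* in a round if all earlier items of the list are good. Until its first test, pair $k$ has no effect on the run. We can therefore generate the lock from independent fair bits $\xi_1,\dots,\xi_K$: at the first test of position $k$, declare the displayed item bad exactly when $\xi_k=1$.

Let $F=\sum_k\xi_k$. A success tests every position. Each $k$ with $\xi_k=1$ causes a failure at its first test, and these failures occur in distinct rounds. ∎

*Proof of Theorem 3.* For (a), use the memorizing learner with a uniformly random initial list.

For (b), draw the lock uniformly. Note that $y<(1-\epsilon)b$ and $b<v$. Substituting the value of $b$ gives
$$(v-b)\,\frac{(1-\epsilon)b-y}{\epsilon b}=h_\epsilon(v,y).$$

Suppose that (1) holds. If there is no success, then $R(T)\ge T(v-b)\ge KH\ge FH$. Otherwise, let $n\ge F$ failures and $m$ baseline rounds precede the first success. Constraint (1) gives $m\epsilon b\ge n((1-\epsilon)b-y)$. Hence
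$$R(T)\ge n(v-y)+m(v-b)\ge nH\ge FH .$$
Regret is always nonnegative and $F\le K$, so $\mathbb ER(T)\ge(K/2-\delta K)H$. Some fixed lock attains at least this average. ∎

## B Proof of Theorem 4

*Choice of scales.* Consider the scales $g_j=2^{-j}\ge\underline\Delta$ with $j\ge1$, and put $B_j=B(g_j)$. By monotonicity, $\sum_jg_jB_j\ge\int_{2\underline\Delta}^1B$.

Scan the indices in increasing order. Select $j$ if $B_j\ge16$ and $B_j$ is at least twice the last selected value, if there is one. Let $\mathcal J$ be the selected set.

The indices before the first selection contribute at most $16$ to $\sum_jg_jB_j$. The unselected indices between a selected $i$ and the next selection contribute at most $2g_iB_i$. Thus
$$\sum_{j\in\mathcal J}g_jB_j\ge\frac13\Big(\int_{2\underline\Delta}^1B-16\Big),\qquad\sum_{i\in\mathcal J,\,i\le j}B_i\le2B_j\quad(j\in\mathcal J).\tag{5}$$
If $\mathcal J$ is empty, the claimed lower bound is nonpositive and a problem with constant rewards suffices.

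*The problems.* For each $j\in\mathcal J$, in increasing order, present a separate lock for $T_j=\lfloor B_j/(32\epsilon)\rfloor$ rounds. It has length $K_j=\lfloor B_j/g_j\rfloor$ and rewards $(\frac12-\frac{g_j}4,\frac12+\frac{g_j}4)$. The context names the current lock. Since $B_j\ge16$ and $\epsilon\le1/2$, we have $T_j\ge B_j/(64\epsilon)$ and $K_j\ge B_j/(2g_j)$.

*Part (a).* The memorizing learner fails at most $K_j$ times on lock $j$, whichever rounds it receives. A failure contributes at most $(g_j-\Delta)/2$ to $\sum((1-\Delta)v_t-y_t)$, and a success contributes at most zero. By (5), the sum is at most
$$\sum_{j\in\mathcal J:\,g_j>\Delta}\frac{B_j}2\le B(\Delta).$$
Since $v_t\ge b_t$, this proves (2). In the same way, the total regret is at most $\sum_{j\in\mathcal J}B_j/2\le B(\underline\Delta)$.

*Part (b).* Draw the locks independently and uniformly, and let $F_j$ be the variable of Lemma 7 for lock $j$. The $i$-th selected lock has length at least $32i$. By Hoeffding's inequality, the probability that some $F_j\le K_j/4$ is at most $\sum_{i\ge1}e^{-4i}<0.02$.

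Suppose that this does not happen and that (1) holds. Assume, for a contradiction, that the first success of the whole run occurs on lock $j$, after $n$ failures on that lock. By (5), at most $B_j/(16\epsilon)$ rounds precede it. Constraint (1) then gives
$$\frac{ng_j}4\le\frac\epsilon2\cdot\frac{B_j}{16\epsilon}.$$
So $n\le B_j/(8g_j)\le K_j/4<F_j$, which contradicts Lemma 7.

Hence there is no success, and
$$R(T)\ge\sum_{j\in\mathcal J}\frac{T_jg_j}4\ge\frac1{256\epsilon}\sum_{j\in\mathcal J}g_jB_j .$$
Apply (5), and fix a choice of locks by averaging. ∎

## C Proof of Theorem 5

The learner simulates conservative agents. It answers their baseline plays internally, so only their other plays use real rounds. It first locates $v$ by a search, maintaining an interval $[l,l+4g]$ that contains $v$. Initially $l=1/2$ and $g=1/8$.

*One test.* While $g\ge\Delta$, set
$$b=l+2g,\qquad n=\Big\lceil\frac{4\epsilon P+8\Lambda}{g^2}\Big\rceil,$$
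and simulate a fresh agent with baseline $b$. Stop with the verdict *low* as soon as it has made more than $P/g$ baseline plays, or $\sum(b-Y_t)>3gn/4$ over its real plays. Stop with the verdict *high* if it completes $n$ real plays without either event. Since $\epsilon\le g/4$, the test simulates at most $2P/g+8\Lambda/g^2+2\le T$ rounds.

By the maximal Azuma–Hoeffding inequality, $|\sum(Y_t-y_t)|\le gn/4$ throughout the test, except with probability $2e^{-g^2n/8}\le\delta$. Assume this bound, and assume that the agent's guarantee holds if $v\ge b$. Both verdicts are then informative.

- Suppose $v\ge b+g$. Each baseline play has regret at least $g$, so there are at most $P/g$ of them. By (1), $\sum(b-y_t)\le\epsilon(n+P/g)\le gn/2$ throughout the test. So the verdict is *high*. Equivalently, *low* implies $v<b+g$.
- If the verdict is *high*, then $\sum(b-y_t)\le gn$ over $n$ real plays, so $v\ge b-g$.

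In either case we keep three quarters of the interval.

*Cost of the search.* Since $v-b\le2g$, the regret of one test is at most
$$2gn+\Big(\frac{3gn}4+1\Big)+\frac{gn}4\le\frac{12\epsilon P+25\Lambda}g .$$
The values of $1/g$ grow geometrically and sum to at most $4/\Delta$. So the search has regret at most $(48\epsilon P+100\Lambda)/\Delta$.

*After the search.* Once $g<\Delta$, simulate a fresh agent with $b=l-\Delta\ge1/4$. Now $\Delta\le v-b\le5\Delta$. Except with probability $\delta$, this agent satisfies (1) and makes at most $P/\Delta\le T/2$ baseline plays. It therefore supplies at least $T/2$ real plays. The regret of the first $n$ of them is at most
$$5\Delta n+\epsilon\Big(n+\frac P\Delta\Big)\le12\Delta nv+\frac{\epsilon P}\Delta .$$
Adding the cost of the search gives the stated bound.

There are at most $1+\log_{4/3}\frac1{32\epsilon}\le4\ln(1/\epsilon)-1$ tests, and each fails with probability at most $2\delta$. Including the last simulation, the total failure probability is at most $8\delta\ln(1/\epsilon)$. ∎
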